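\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\bino}{\operatorname{Binom}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Balls and Bins - Asymptotically Sharp Lower Bounds\\ on the Maximum Load of Reversible Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balls are placed in $n$ bins along the trajectory of a reversible Markov chain, started from stationarity or from a law of polynomially bounded density.
With no assumption on mixing, independent uniform throws are shown to be extremal up to factors $1+o(1)$ as $n\to\infty$.
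For every number of balls they minimize the expected excess of the maximum load over the average, and for every $k$ they maximize the expected wait for a $k$-loaded bin.
For the non-backtracking walk on any graph of minimum degree at least three, the waiting time comparison holds up to a constant factor when $k\ge3$, and up to $1+o(1)$ when $k\to\infty$.
With high probability, such a walk of length $n$ visits some vertex at least $(1-o(1))\log n/\log\log n$ times.
This answers a question of Alon and Lubetzky.
\end{abstract}

\section{Introduction}
Random walks are a common substitute for independent samples.
Suppose that balls are put into the bins $X_0,X_1,\dots\in\{1,\dots,n\}$ visited by a walk. We study:
\begin{itemize}
\item $B_m$, the largest number of occurrences of one bin among $X_0,\dots,X_{m-1}$; and
\item $T_k$, the least $m$ with $B_m\ge k$.
\end{itemize}
Write $B_m^*$ and $T_k^*$ for these quantities when the throws are independent and uniform.

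For independent throws with law $p$, Schulte-Geers and Waggoner \cite{SW} showed that a $k$-loaded bin appears when $m\|p\|_k/k$ is of order one, and that $\E T_k\le k/\|p\|_k$.
The norm is smallest for uniform $p$, where this ratio is
\[ \rho := \frac{m}{k\,n^{1-1/k}} . \]
So no choice of $p$ postpones a $k$-loaded bin beyond $\rho\approx1$.
We ask whether dependence can postpone it.
For reversible chains it cannot, even by a factor $1+\eta$, and this holds for all $k$ at once.

\subsection{Results}
We consider two models. Fix a constant $A\ge0$.
\begin{itemize}
\item[(R)] $(X_t)$ is a Markov chain on the bins, reversible with respect to a positive probability vector $\pi$, and $\Pr[X_0=x]\le n^A\pi(x)$ for all $x$.
\item[(N)] $(X_t)$ is the non-backtracking walk on a simple $n$-vertex graph of minimum degree at least $3$. That is, $X_{t+1}$ is a uniform neighbor of $X_t$ other than $X_{t-1}$. The initial edge $(X_{-1},X_0)$ is arbitrary.
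\end{itemize}
Model (R) includes every stationary reversible chain.
With $A=2$ it includes every symmetric chain, and simple random walk on every simple graph without isolated vertices, from any start.
Irreducibility and aperiodicity are not assumed.

\begin{thm}\label{thm:R}
For every $\eta>0$ there is $n_0(\eta,A)$ such that in model (R), for all $n\ge n_0$ and all integers $m,k\ge1$,
\[ \Pr\big[B_{\lceil(1+\eta)m\rceil}\ge k\big]\ \ge\ \Pr[B_m^*\ge k]-\eta . \]
\end{thm}

For $m\gg n\log n$ the interesting quantity is the excess over the average load. There too we obtain the sharp constant.

\begin{thm}\label{thm:gap}
In model (R), if $n\to\infty$ and $m/(n\log n)\to\infty$, then with probability $1-o(1)$,
\[ B_m\ \ge\ \frac mn+(1-o(1))\sqrt{\frac{2m\log n}{n}} . \]
\end{thm}

\begin{thm}\label{thm:N}
For every $\eta>0$ there are $C(\eta)$ and $n_0(\eta)$ such that in model (N), for all $n\ge n_0$ and all integers $m\ge1$ and $k\ge3$,
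\[ \Pr\big[B_{\lceil(1+\eta)C^{1/k}m\rceil}\ge k\big]\ \ge\ \Pr[B_m^*\ge k]-\eta . \]
\end{thm}

Sections \ref{sec:returns} and \ref{sec:decouple} develop the tools, and Sections \ref{sec:light} and \ref{sec:heavy} treat light and heavy loads.
Section \ref{sec:proofs} deduces the theorems and the following corollaries.
The error terms below tend to zero as $n\to\infty$, uniformly over the model.

\begin{cor}\label{cor:gap}
In model (R), uniformly in $m$,
\[ \E B_m-\frac mn\ \ge\ (1-o(1))\Big(\E B_m^*-\frac mn\Big). \]
\end{cor}

\begin{cor}\label{cor:wait}
In model (R), $\E T_k\le(1+o(1))\E T_k^*$ uniformly in $k$.
In model (N) the same holds if $k\to\infty$, and $\E T_k=O(kn^{1-1/k})$ uniformly in $k\ge3$.
\end{cor}

\begin{cor}\label{cor:AL}
In both models, $B_n\ge(1-o(1))\log n/\log\log n$ with probability $1-o(1)$.
\end{cor}

\paragraph{Remarks.}
Independent uniform throws belong to (R), so the results for (R) are asymptotically sharp.
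For fixed $k$, for instance, the largest possible value of $\E T_k$ is asymptotic to the Klamkin--Newman value $(k!)^{1/k}\,\Gamma(1+1/k)\,n^{1-1/k}$ \cite{KN}.
In model (N), Corollary \ref{cor:AL} is sharp by \cite{ABLS}.

The hypotheses cannot simply be dropped.
Rotation around a cycle has $B_n=1$; it is a non-reversible chain, and also a non-backtracking walk of degree $2$.
A chain on a path that steps right with probability $1-n^{-2}$ is reversible, but from the left end it has $B_n=1$ with high probability.
The bound $k/\|\pi\|_k$ also fails for chains: give one isolated state mass $1/2$ and sample the other states uniformly.

We do not determine the best constant in (N) for fixed $k$.
For (N) we also make no claim about $k=2$ or about the second-order term of Theorem \ref{thm:gap}.

\paragraph{Idea of the proof.}
If we reveal every $L$th state, the pieces of path in between become independent.
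This helps only if the revealed states leave each piece very uncertain.
The available entropy is $O(\log n)$, and there are $\Theta(\log n)$ geometric scales below a small power of $n$.
So at most scales the entropy grows by $O(1)$, and there a piece with revealed endpoints obeys two-point estimates like those of a free walk.
The piece is then spread thinly over the bins, unless quick returns are common.
In that case the quick returns themselves create a large load.

\subsection{Related work}
For independent uniform throws, the limit law of $T_k^*$ goes back to von Mises \cite{vM}, and Raab and Steger \cite{RS} give the asymptotics of $B_m^*$.
From \cite[Theorem 1 and Corollary 5]{SW} we use
\begin{equation}\label{eq:SW}
\Pr[B_m^*\ge k]\le\frac{n\,(m/n)^k}{k!},\qquad \frac{kn^{1-1/k}}{2e}\le\E T_k^*\le kn^{1-1/k}.
\end{equation}

The closest work on walks is by Alon, Benjamini, Lubetzky and Sodin \cite{ABLS}.
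They proved that $B_n\sim\log n/\log\log n$ for non-backtracking walks on fixed-degree expanders of large girth, and observed that short cycles increase the load.
Alon and Lubetzky \cite{AL} refined this, and asked in their Section 5 whether the lower bound holds on every regular graph of degree at least $3$.
Corollary \ref{cor:AL} shows that it does, even without regularity.

The case $k=2$ is the self-intersection problem.
Kim, Montenegro, Peres and Tetali \cite{KMPT} treat it for doubly stochastic chains under mixing assumptions.
For non-backtracking walks see Bencs et al.\ \cite{Bencs} and Dozier \cite{Doz}, who obtains $O(\sqrt n)$ on all regular graphs of fixed degree at least $3$.
Our concern is with larger loads, where the walk has typically met itself many times already.

Controlling transition densities by entropy increments is a known method \cite{KV,BDKY}, as is finding a good scale by pigeonholing entropy \cite{Tao}.
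Once the pieces are independent, we use the Chen--Stein method \cite{AGG} and negative association \cite{DR}.

\section{Return probabilities}\label{sec:returns}
Asymptotic statements refer to an arbitrary sequence of instances with $n\to\infty$, and we pass to subsequences freely.
Put
\[ \lambda=m/n,\qquad \eps=n^{-1/k},\qquad M=n^{1-1/k}=\eps^{-(k-1)} . \]

In both models $X_t$ is a function of a Markov chain $Y_t$ with transition matrix $Q$, stationary law $\pi$ and filtration $\cF_t$.
In (R) take $Y_t=X_t$. In (N) take $Y_t=(X_{t-1},X_t)$, with $\pi$ uniform on directed edges and $A=2$.
There are at most $n^2$ states, and the law of every $Y_t$ is at most $n^A\pi$.

For a bin $x$, let $\pi(x)$ be its stationary mass and $\Pr_x$ the law of the stationary chain given $X_0=x$.
Set $p_t(x,y)=\Pr_x[X_t=y]$. Reversing paths gives
\begin{equation}\label{eq:rev}
\pi(x)p_t(x,y)=\pi(y)p_t(y,x).
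\end{equation}
Since $d/(d-1)\le3/2$ for every degree $d\ge3$, we also have
\begin{equation}\label{eq:dom}
\Pr[(Y_{t+1},Y_{t+2},\dots)\in\cdot\mid\cF_t]\ \le\ \tfrac32\,{\Pr}_{X_t}[(Y_1,Y_2,\dots)\in\cdot\,].
\end{equation}
Define
\[ g_V(x)=\sum_{t=1}^Vp_t(x,x),\qquad u_t(x)=\pi(x)\sum_\omega\frac{\Pr_x[Y_t=\omega]^2}{\pi(\omega)} . \]
By Jensen's inequality, $u_t(x)$ is nonincreasing in $t$.
Let $\kappa=0$ in (R) and $\kappa=2$ in (N).

\begin{lemma}\label{lem:kernel}
For all bins $x,y$:
\begin{itemize}
\item[(i)] $u_t(x)\le\kappa2^{-t}+r_t(x)$ for $t\ge1$, where $r_t(x)\ge0$ and $\sum_{1\le t\le V/2}r_t(x)\le g_V(x)$ for all $V$;
\item[(ii)] $\sqrt{p_t(x,y)p_t(y,x)}\le\frac12\big(u_{\lfloor t/2\rfloor}(x)+u_{\lfloor t/2\rfloor}(y)\big)$ for $t\ge2$;
\item[(iii)] $\sum_yp_s(x,y)p_t(y,x)\le\sqrt{u_s(x)u_t(x)}$ for $s,t\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (iii) follows from (\ref{eq:rev}) and Cauchy--Schwarz, since $\pi(x)\sum_yp_t(x,y)^2/\pi(y)\le u_t(x)$.
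For (ii) it suffices to show $p_{s+t}(x,y)p_{s+t}(y,x)\le u_s(x)u_t(y)$.
In (R) this is Cauchy--Schwarz, and (i) holds because $u_t(x)=p_{2t}(x,x)$.

In (N) write $Q=J\iota$. Here $J$ replaces an edge entering a vertex by a uniformly chosen other edge entering it, and $\iota$ reverses an edge.
Both matrices are symmetric and $\iota$ is a permutation.
The spectrum of $J$ lies in $[-\frac12,1]$, so $J^2\preceq\frac12(I+J)$.
Let the row vector $v_t^x$ be the law of $Y_t$ under $\Pr_x$, and let $d_x$ be the degree of $x$.
As $v_0^yJ=v_0^y$,
\[ u_t(x)=d_x\|v_t^x\|_2^2,\qquad p_{s+t}(x,y)=d_y\,v_s^xJ(v_t^y)^{\top}. \]
Cauchy--Schwarz and (\ref{eq:rev}) give (ii).
Also $u_{t+1}(x)=d_x\|v_t^xJ\|_2^2\le\frac12u_t(x)+\frac12p_{2t}(x,x)$ and $u_1(x)\le1$.
This gives (i) with $r_t(x)=\sum_{i=1}^{t-1}2^{i-t}p_{2i}(x,x)$.
\end{proof}

A closed non-backtracking path can be run twice in succession only if its last edge does not reverse its first.
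We therefore put $c_V=g_V$ in (R), and in (N)
\[ c_V(x)=\sum_{t=1}^V{\Pr}_x[X_t=x,\ X_{t-1}\ne X_1] . \]
Let $\tau=\min\{m,T_k-1\}$. This is a stopping time, and $\tau=m$ exactly when $B_m<k$.
For a function $f$ on the bins write
\[ \avg f=\frac1m\E\sum_{t<\tau}f(X_t). \]
This is an integral against a measure of mass at most one.

\begin{lemma}\label{lem:returns}
Let $\psi_V=\max\{\min(c_V,1)/24,\ 1-18/g_V\}$.
\begin{itemize}
\item[(i)] Given $\cF_t$, the bin $X_t$ is visited $k-1$ more times within $kV$ steps with probability at least $\psi_V(X_t)^{k-1}$.
\item[(ii)] $\avg{\psi_V^{k-1}}\le kV/m$.
\item[(iii)] $\avg{g_V}\le8\avg{c_V}+12V/m$.
\end{itemize}
\end{lemma}
\begin{proof}
The event in (i) forces $\tau\le t+kV$, so it occurs for at most $kV$ times $t<\tau$. Thus (i) implies (ii).
In (R), a return within $V$ steps has probability at least $g_V/(1+g_V)$, which gives (i), and (iii) is trivial.
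Assume (N) from now on, and omit the subscript $V$.

\emph{Part (i), first bound.}
Let $x=X_t$ have degree $d$.
For neighbors $e,f$ of $x$, let $\Phi(e,f)$ be the expected number of arrivals at $x$ from $f$ within $V$ steps, given that the first step is from $x$ to $e$.
The matrix $\Phi$ is symmetric. Its entries sum to $dg$, and its off-diagonal entries sum to $dc$.
Conditioning on the first arrival from $e$ gives $\Phi(e,e)\le1+\frac1{d-1}\sum_{f\ne e}\Phi(f,e)$. Hence $g\le1+\frac32c$.

A random partition shows that the neighbors can be split into sets $I,O$ with $\sum_{O\times I}\Phi\ge dc/4$.
By symmetry we may assume $X_{t-1}\in I$.
After any arrival from $I$, the expected number of further arrivals from $I$ within $V$ steps is at least $c/4$.
Given that there is one, the expected number is at most $1+2g\le3(1+c)$.
So there is one with probability at least $c/(12(1+c))\ge\min(c,1)/24$. Now iterate.

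\emph{Part (i), second bound.}
Call an excursion from $x$ short if it has length at most $V$.
Let $F(e,f)$ be the probability that an excursion beginning with $e$ is short and ends with $f$. Then $F$ is symmetric and substochastic.
Let $a_i$ be the $\Pr_x$-probability that the first $i$ excursions are short, and let $\ell=1-a_1$. We may assume $\ell>0$.

By induction, the part of $a_i$ in which the last arrival is from a given neighbor is at most $1/d$.
So while $a_i\ge\frac12$, each possible next departure has mass at least $(\frac12-\frac1d)/(d-1)\ge\frac1{4d}$, and $a_{i+1}\le a_i-\ell/4$.
Hence $a_{i_0}\le\frac12$ for $i_0=\lceil2/\ell\rceil$.
By (\ref{eq:dom}), after any arrival at $x$ the next $i_0$ excursions are all short with probability at most $\frac34$.
Therefore $g\le4i_0\le12/\ell$.
By (\ref{eq:dom}) again, each excursion is short with conditional probability at least $1-\frac32\ell\ge1-18/g$.

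\emph{Part (iii).}
A closed non-backtracking path consists of a stem of some length $l\ge0$, a path counted by $c$ at the end of the stem, and the reversed stem.
Retracing the stem has probability at most $2^{-l}$. So $g(x)\le2\sum_l2^{-l}\E_xc(X_l)$.

Take $x=X_t$. Stems with $l>t$ contribute at most $2^{1-t}V$.
Any other stem follows $X_t,X_{t-1},\dots,X_{t-i}$ for a maximal $i\le l$.
Its remaining $a=l-i$ steps are a possible continuation of the walk from $Y_{t-i}$, and this continuation is at least as likely as the whole stem is under $\Pr_x$. Thus
\[ g(X_t)\le2^{1-t}V+2\sum_{i=0}^t\sum_{a\ge0}2^{-i-a}\E[c(X_{t-i+a})\mid\cF_{t-i}]. \]
Multiply by $\one[t<\tau]$, use $\one[t<\tau]\le\one[t-i<\tau]$, and sum. Since $c\le V$,
\[ m\avg g\le4V+4\sum_{a\ge0}2^{-a}\E\sum_{t<\tau}c(X_{t+a})\le4V+4\sum_{a\ge0}2^{-a}\big(m\avg c+aV\big)=8m\avg c+12V. \qedhere \]
\end{proof}

\section{Conditional independence}\label{sec:decouple}
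A \emph{block} is a time interval $[t,t+L)$, and its \emph{endpoints} are $Y_t$ and $Y_{t+L}$.
For a family of consecutive blocks, let $\cS$ be the list of all endpoints.
Given $\cS$, the paths in different blocks are independent.

\begin{prop}\label{prop:decouple}
Fix $\gamma\in(0,\frac1{50}]$ and $\delta\in(0,1)$, and let $U=\lfloor n^\gamma\rfloor$.
There is $K=K(A,\gamma,\delta)$ with the following property.
Suppose that $k\ge2$, that $m=\Omega(\sqrt n)$, and that a set $\cT$ of bins satisfies
\begin{equation}\label{eq:tame}
\avg{\one_{\cT^c}}=o(1),\qquad\avg{g_U\one_{\cT}}=o(\eps\log n).
\end{equation}
Then for large $n$ there are consecutive blocks in $[0,m)$, of a common length $L\in[\sqrt U,U]$, that cover all but at most $2L$ times.
There is also a rule, depending only on the path in a block and its endpoints, that declares some visits to $\cT$ \emph{good}.
If $N_j(x)$ counts good visits to $x$ in block $j$ and $q_j(x)=\E[N_j(x)\mid\cS]$, then:
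\begin{itemize}
\item[(a)] $q_j(x)\le\zeta\eps$ for a deterministic $\zeta=o(1)$;
\item[(b)] $\E[N_j(x)(N_j(y)-\one[x=y])\mid\cS]\le Kq_j(x)\sum_{t=1}^Lp_t(x,y)$;
\item[(c)] $\Pr\big[B_m<k\text{ and }\sum_{j,x}q_j(x)<(1-\delta)m\big]\le\delta$.
\end{itemize}
\end{prop}
\begin{proof}
We take a large integer $r$ depending on $\delta$, and then a large constant $K_0$.

\emph{The scale.}
Let $d_s(a,b)=Q^s(a,b)/\pi(b)$ and $f_s(a)=\sum_bQ^s(a,b)\log d_s(a,b)$.
This relative entropy is nonnegative and nonincreasing in $s$.
Moreover $\E f_0(Y_t)$ is the entropy of $Y_t$ plus the relative entropy of its law, so it is at most $(A+2)\log n$.
Put $\bar f(s)=\frac1m\sum_{t<m}\E f_s(Y_t)$.

Let $L$ range over the $\Theta(\log n)$ powers of $r$ in $[\sqrt U,U]$.
By monotonicity, $Lu_{L/r}\le2r\sum_{L/2r<t\le L/r}u_t$, and these ranges of $t$ are disjoint.
Telescoping and Lemma \ref{lem:kernel}(i) give
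\[ \sum_L\big(\bar f(L/r)-\bar f(L)\big)\le(A+2)\log n,\qquad \sum_LL\avg{u_{L/r}\one_\cT}\le2r\big(\avg{g_U\one_\cT}+\tfrac1n\big)=o(\eps\log n). \]
Choose $L$ at which both summands are at most three times their averages. Then
\begin{equation}\label{eq:scale}
\bar f(L/r)-\bar f(L)\le C_0,\qquad L\avg{u_{L/r}\one_\cT}\le\zeta_0^2\eps,
\end{equation}
where $C_0=C_0(A,\gamma,r)$ and $0<\zeta_0=o(1)$.

\emph{The rule.}
For a block starting at $t$ and $0\le s<L$, write $a=Y_t$, $\omega=Y_{t+s}$, $x=X_{t+s}$, $b=Y_{t+L}$ and $D=d_L(a,b)$.
The visit at time $t+s$ is good if:
\begin{itemize}
\item[(G1)] $L/r\le s\le L-L/r$ and $x\in\cT$;
\item[(G2)] $d_s(a,\omega)\le K_0D$ and $d_{L-s}(\omega,b)\le K_0D$;
\item[(G3)] $LD\pi(x)\le\zeta_0\eps$;
\item[(G4)] $\chi_s(x)\ge D\pi(x)/K_0^2$, where $\chi_s(y)=\Pr[X_{t+s}=y\text{ and (G2)}\mid a,b]$.
\end{itemize}
All conditions except (G2) depend only on $a,b,s,x$.

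\emph{Parts (a) and (b).}
Given $a$ and $b$, the state $\omega$ has probability $\pi(\omega)d_s(a,\omega)d_{L-s}(\omega,b)/D$.
So $\chi_s(x)\le K_0^2D\pi(x)$, and (G3) gives (a) with $\zeta=K_0^2\zeta_0$.

States $\omega,\omega'$ at offsets $s<s'$ have joint probability $\pi(\omega)d_s(a,\omega)Q^{s'-s}(\omega,\omega')d_{L-s'}(\omega',b)/D$.
By (G2) and (\ref{eq:rev}), good visits to $x$ at $s$ and to $y$ at $s'\ne s$, in either order, have joint probability at most $K_0^2D\pi(x)p_{|s-s'|}(x,y)$.
By (G4), the first of these visits has probability either zero or at least $D\pi(x)/K_0^2$.
Summing over $s$ and $s'$ gives (b) with $K=2K_0^4$.

\emph{Part (c).}
Let $P_{a,s}(y)=\Pr[X_{t+s}=y\mid Y_t=a]$. We have
\begin{equation}\label{eq:ratios}
\E\frac D{d_s(a,\omega)}\le1,\qquad\E\frac D{d_{L-s}(\omega,b)}\le1,\qquad\E\frac{D\pi(x)}{P_{a,s}(x)}\le2 .
\end{equation}
To see this, condition on $a$ and cancel the denominator against the corresponding transition probability.
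By stationarity, what remains is at most $\sum_b\pi(b)d_L(a,b)=1$. In the third case (\ref{eq:dom}) costs a further factor $\frac32$.

Pick $t\in[0,m)$ and $s\in[0,L)$ uniformly.
The probability that $t+s<\tau$ and (G1) fails is at most $2/r+o(1)$, by (\ref{eq:tame}).
We now bound the other failures on the event that $t+s<\tau$ and (G1) holds.

For (G2), fix $s$ in the range of (G1).
The mean of $\log(d_s(a,\omega)/D)$ is $\bar f(s)-\bar f(L)\le C_0$.
The mean of $\log(d_{L-s}(\omega,b)/D)$ is at most $\bar f(L-s)-\bar f(L)+L(A+2)(\log n)/m\le C_0+1$.
Since $\max(\log z,0)\le\log z+1/z$, Markov's inequality and (\ref{eq:ratios}) show that (G2) fails with probability at most $2(C_0+2)/\log K_0$.

If (G3) fails, then either $D>K_0d_{L-s}(\omega,b)$ or $L\pi(x)d_{L-s}(\omega,b)>\zeta_0\eps/K_0$.
The first event has probability at most $1/K_0$.
By (\ref{eq:dom}), $\E[\pi(x)d_{L-s}(\omega,b)\mid\cF_{t+s}]\le4u_{L/r}(x)$.
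So by (\ref{eq:scale}) the second event contributes at most $4K_0\zeta_0$.

For (G4), let $\mathcal V=\{y:P_{a,s}(y)\ge D\pi(y)/K_0\}$.
By (\ref{eq:ratios}), $\Pr[x\notin\mathcal V]\le2/K_0$.
Also $\pi(\mathcal V)\le K_0/D$.
So, given $a$ and $b$, the probability that $x\in\mathcal V$, (G2) holds and (G4) fails is at most $D\pi(\mathcal V)/K_0^2\le1/K_0$.

For suitable $r$ and $K_0$ these bounds sum to at most $\delta^2/8$.
Hence there is a residue class mod $L$ such that the blocks starting in it contain on average at most $\delta^2m/8$ visits that precede $\tau$ and are not good.
Use those of its blocks that lie in $[0,m)$, and let $Z=\sum_{j,x}N_j(x)$.
Markov's inequality gives $\Pr[\tau=m,\ Z<m-2L-\delta m/4]\le\delta/2$.
Finally $\operatorname{Var}(Z\mid\cS)\le Lm=o(m^2)$, and (c) follows from Chebyshev's inequality.
\end{proof}

\section{Light loads}\label{sec:light}
In this section $2\le k=o(\log n)$ and $\rho=\Theta(1)$. In model (N) we also assume $k\ge3$.
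Thus $\eps\to0$, $m=\Theta(kM)$, $\lambda=\Theta(k\eps)$ and $M\ge\sqrt n$, and the $k$th power of any constant is $n^{o(1)}$.

\begin{prop}\label{prop:light}
Fix $\delta\in(0,\frac14)$ and let $\Lambda=n((1-3\delta)\lambda)^k/k!$.
There is $C_\delta$, depending only on $\delta$ and $A$, such that for large $n$,
\[ \Pr[B_m<k]\le\delta+C_\delta\,e^{o(k)}/\Lambda . \]
In model (R) with $k$ fixed, $\Pr[B_m<k]\le\delta+e^{-\Lambda}+o(1)$.
\end{prop}

Set $U=\lfloor n^{1/50}\rfloor$, $V=4kU$, $\sigma=\eps^{2/3}$ and $\cT=\{x:g_V(x)\le\sigma\}$.
Note that $\sigma^{k-1}=M^{-2/3}$, and that $V\le M^{1/12}$ for large $n$.

\begin{lemma}\label{lem:tame}
The set $\cT$ satisfies (\ref{eq:tame}).
\end{lemma}
\begin{proof}
We first improve Lemma \ref{lem:returns}(ii) on $\cT$.
Let $W=kU$. Let $s=1$ in (R) and $s=\lceil4\log n\rceil$ in (N).
Mark a time $t<\tau$ if $X_t\in\cT$ and $X_t$ is visited $k-1$ more times within $W$ steps.
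All marked times lie in $[\tau-W,\tau)$, and each bin accounts for fewer than $k$ of them.

Consider the bin $x$ of the first marked time, and its $k$ successive visits beginning then.
At most $3ks$ bins are visited within $s$ steps of these visits.
Each marked time at any other bin $y$ gives a different \emph{pattern}.
By this we mean $2k$ increasing times, the first less than $m$ and with gaps at most $2W$, at which two distinct bins $x,y\in\cT$ are visited $k$ times each, with every switch between $x$ and $y$ taking more than $s$ steps.

Put $\Gamma(x,y)=\sum_{s<t\le2W}p_t(x,y)$.
For $x,y\in\cT$, Lemma \ref{lem:kernel} and (\ref{eq:rev}) give
\[ \Gamma(x,y)\Gamma(y,x)=O(\sigma^2),\qquad\sum_y\Gamma(x,y)\le2W,\qquad\sum_y\Gamma(x,y)\Gamma(y,x)=O(W^2\sigma). \]
Fix the first time of a pattern, condition on its bin $x$, and fix the order in which $x$ and $y$ occur. There are at most $4^k$ orders.
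By (\ref{eq:dom}), summing over one of the $2k-1$ gaps gives a factor at most $2\sigma$ if the bin stays the same, and at most $2\Gamma$ if it switches.
If the number of switches is odd, use the first switch to sum over $y$. If it is even, use the first two.
Bound the remaining switches in pairs.
The expected number of patterns is therefore at most
\[ O(1)^k\,mW^2\sigma^{2k-2}\le n^{o(1)}M^{1+1/6-4/3}=o(1). \]
So the expected number of marked times is at most $4k^2s$.
By Lemma \ref{lem:returns}(i) and H\"older's inequality,
\begin{equation}\label{eq:fine}
\avg{c_U\one_\cT}\le24\,(4k^2s/m)^{1/(k-1)}=O\big(\eps s^{1/(k-1)}\big).
\end{equation}
Next, write $\hat c=\min(c_V,1)$. Lemma \ref{lem:returns}(ii) gives
\begin{equation}\label{eq:crude}
\avg{\hat c^{\,k-1}}^{1/(k-1)}\le24\,(kV/m)^{1/(k-1)}=O(\eps^{11/12}).
\end{equation}
In (R) we have $c=g$. Then (\ref{eq:crude}) gives $\avg{\one_{\cT^c}}=O(\eps^{1/4})$, and (\ref{eq:fine}) gives $\avg{g_U\one_\cT}=O(\eps)$.

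In (N) we have $k\ge3$, so $\eps\ge M^{-1/2}$.
Hence $V/m=O(\eps)$, and $\avg{c_V\one[c_V>1]}\le24^kkV^2/m=O(\eps)$.
Lemma \ref{lem:returns}(iii) and (\ref{eq:crude}) now give $\avg{g_V}=O(\eps^{11/12})$, so again $\avg{\one_{\cT^c}}=O(\eps^{1/4})$.
By Cauchy--Schwarz and (\ref{eq:crude}), $\avg{\hat c\,\one_{\cT^c}}=O(\eps^{11/12+1/8})=O(\eps)$.
With (\ref{eq:fine}) this yields $\avg{c_U}=O(\eps\sqrt{\log n})$.
By Lemma \ref{lem:returns}(iii) the same bound holds for $\avg{g_U}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:light}]
Apply Proposition \ref{prop:decouple}.
At a cost of $\delta$, condition on a value of $\cS$ with $\sum q_j(x)\ge(1-\delta)m$.
Say that block $j$ \emph{hits} $x$ if $N_j(x)\ge1$, and let $\hat q_j(x)$ be the probability of this.
By (b) with $y=x$, we have $(1-K\sigma)q_j(x)\le\hat q_j(x)\le q_j(x)$.

\emph{First moment.}
For each bin $x$, go through the blocks in order and group them into \emph{cells}.
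Close a cell as soon as its weight $\sum_j\hat q_j(x)$ reaches $\lambda/\delta$.
Each bin has one unfinished cell, possibly empty, so the number $n'$ of cells satisfies $n\le n'\le(1+\delta)n$.
Every cell has weight at most $C'k\eps$, where $C'$ depends on $\delta$ and on the bounds for $\rho$.

A \emph{collision} is a cell together with $k$ of its blocks. It occurs if all these blocks hit the cell's bin, and then $B_m\ge k$.
By (a), a cell of weight $\nu$ has on average at least $\max(\nu-k\zeta\eps,0)^k/k!$ collisions occurring.
By convexity, the total expected number $\mu$ satisfies
\[ \mu\ge\frac{n'}{k!}\Big(\frac{(1-\delta-o(1))m}{n'}-k\zeta\eps\Big)^k\ge\Lambda . \]

\emph{Second moment.}
Two collisions \emph{overlap} if they share a block.
Let $\Delta$ be the expected number of ordered pairs of distinct overlapping collisions that both occur.
Fix a collision at $x\in\cT$ and condition on its occurrence.
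By symmetry, at the cost of a factor $2$, we need only count second collisions at bins $y\in\cT$ with $\pi(y)\le\pi(x)$.
Sums and norms over $y$ below are restricted to such bins.

For these $y$ we have $p_t(x,y)\le p_t(y,x)$. So Lemma \ref{lem:kernel}(i) and (ii) give
\[ \sum_{t=1}^Lp_t(x,y)\le h(y)+2\sigma,\qquad h(y):=p_1(x,y)+\sum_{t=2}^L\min\big\{p_t(x,y),\kappa2^{-\lfloor t/2\rfloor}\big\}. \]
The triangle inequality bounds $\|h\|_2$ by an absolute constant.
In (R) we have more: $\|h\|_2^2\le p_2(x,x)\le\sigma$.

By (b), a block known to hit $x$ hits $y\ne x$ with probability at most $w(y):=\min\{1,2K\sum_{t=1}^Lp_t(x,y)\}$.
We have $\sum_yw(y)\le2KL$. Separating the cases $h(y)\ge\sigma$ and $h(y)<\sigma$, we get for all $i\ge1$,
\[ \sum_yw(y)^i\le36K^2\|h\|_2^2+2KL(6K\sigma)^{i-1}. \]
Suppose the second collision uses $l\le k-1$ new blocks. Its bin and the shared blocks determine its cell.
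Choosing the shared blocks and summing over the new ones therefore gives a factor at most
\[ \beta_l:=\binom kl\frac{(C'k\eps)^l}{l!}\le(2e)^k(C'\eps)^l. \]
Let $b=\sum_{l=0}^k\beta_l$. Then $b\le\exp(2k\sqrt{C'\eps})=e^{o(k)}$.
The bin $y=x$ contributes at most $b-1$. The other bins contribute at most
\[ \sum_{l=0}^{k-1}\beta_l\sum_yw(y)^{k-l}\le36K^2b\|h\|_2^2+O(1)^kL\sigma^{k-1}=36K^2b\|h\|_2^2+o(1). \]
Thus $\mu+\Delta\le C_\delta b\mu$, with $C_\delta$ depending only on $K$.
By Chebyshev's inequality, the probability that no collision occurs is at most $(\mu+\Delta)/\mu^2$. This proves the first claim.

In (R) with $k$ fixed, the same estimates give $\Delta=o(\mu)$.
Let $\Delta'$ be the sum of the products of the two probabilities over ordered pairs of overlapping collisions, equal pairs included.
Then $\Delta'\le\mu kL(C'k\eps)^{k-1}=o(\mu)$.
Each collision is independent of the family of those it does not overlap.
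So by \cite[Theorem 1]{AGG}, the probability that none occurs is within $(\Delta+\Delta')/\mu=o(1)$ of $e^{-\mu}$.
\end{proof}

\section{Heavy loads}\label{sec:heavy}
In this section $\lambda=\Omega(\log n)$.
Let $\varphi(\theta)=(1+\theta)\log(1+\theta)-\theta$.
Let $\theta^*>0$ solve $\lambda\varphi(\theta^*)=\log n$, and put $k^*(\lambda)=(1+\theta^*)\lambda$.
Then $\theta^*=O(1)$ and $\theta^*\lambda=\Theta(\sqrt{\lambda\log n})$.

\begin{prop}\label{prop:heavy}
Assume (R), or assume (N) and $\lambda=O(\log n)$.
For each fixed $\eta\in(0,1)$, we have $B_m\ge\lambda+(1-\eta)^2\theta^*\lambda$ with probability $1-o(1)$.
\end{prop}

Put $\theta=(1-\eta)\theta^*$ and $z=\theta\lambda$. By convexity, $\lambda\varphi(\theta)\le(1-\eta)\log n$.
We need a tail bound for a single bin, and a separate argument for chains with very many quick returns.

\begin{lemma}\label{lem:tilt}
There is a constant $\gamma\in(0,\eta/50]$ for which the following holds for large $n$.
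Let $Z_j$ be finitely many independent integer variables in $[0,L]$, where $1\le L\le n^\gamma$.
Let $\mathcal J$ be a set of indices with $\max_{\mathcal J}\E Z_j=o(1)$ and $\sum_{\mathcal J}\E Z_j\le\lambda$. Then
\[ \Pr\Big[\sum_jZ_j\ge\sum_j\E Z_j+\theta\sum_{j\in\mathcal J}\E Z_j-1\Big]\ge n^{-1+\eta/3}. \]
\end{lemma}
\begin{proof}
For $j\in\mathcal J$, multiply the probabilities of the nonzero values of $Z_j$ by $1+\theta$, and give the remaining mass to $0$.
Let $S$ be the sum centered under this new law, and $v$ its variance. The event in question is $\{S\ge-1\}$.
If $v<\frac12$, its new probability is at least $\frac12$.
Otherwise $\E S^4\le3v^2+L^2v\le5L^2v^2$.
Since $v^3/\E S^4\le(\E|S|)^2\le4v\Pr[S>0]$, its new probability is then at least $1/(20L^2)$.

Let $a_j$ be the original probability that $Z_j>0$.
The log likelihood ratio of the new law to the old is a constant plus a combination of the indicators $\one[Z_j>0]$, with coefficients in $[0,2\theta]$.
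Under the new law its variance is $O(\theta^2\lambda)=O(\log n)$, and its mean is at most
\[ \sum_{j\in\mathcal J}\big(a_j\varphi(\theta)+2\theta^2a_j^2\big)\le(1-\eta+o(1))\log n. \]
By Bernstein's inequality it exceeds $(1-\eta/2)\log n$ with new probability at most $n^{-c}$, where $c>0$ does not depend on $L$.
So the original probability of the event is at least $n^{-1+\eta/2}\big(1/(20L^2)-n^{-c}\big)$.
Take $\gamma=\min\{c/3,\eta/50\}$.
\end{proof}

With this $\gamma$, set $U=\lfloor n^\gamma\rfloor$ and $\cT=\{x:g_U(x)\le\sqrt{\log n}\}$.

\begin{lemma}\label{lem:sticky}
Assume (R), $\lambda/\log n\to\infty$, and $|\cT^c|\ge cn$ for a constant $c>0$. Then $\Pr[B_m\le\lambda+z]=o(1)$.
\end{lemma}
\begin{proof}
Independently of the chain, form $H$ by keeping each bin of $\cT^c$ with probability $U^{-2}$.
For $x\in H$, let $\ell_x$ be the probability that the next visit to $H$, starting from $x$, is not at $x$.
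The chain fails to return within $U$ steps with probability at most $1/(1+g_U(x))$.
So $\E[\ell_x\mid x\in H]\le(\log n)^{-1/2}+1/U$.
With probability $1-o(1)$, therefore, $|H|\ge n^{0.9}$ and all but $o(|H|)$ bins of $H$ have $\ell_x\le(\log n)^{-1/4}$.

Let $a=\lfloor\lambda-100z/c\rfloor$ and $a'=\lceil\lambda+z\rceil$. Both are $(1+o(1))\lambda$.
If $B_m\le\lambda+z$, then at most $cn/100$ bins have load below $a$.
Except with probability $o(1)$, at most $|H|/20$ of these lie in $H$.
So it suffices to fix $H$ as in the first paragraph and show that the following event $\mathcal E$ has probability $o(1)$: at most $|H|/20$ bins of $H$ have load below $a$, and none has load above $a'$.

The successive visits to $H$ form a Markov chain. Split them into maximal runs at one bin, and condition on the sequence of bins of these runs.
The run lengths are then independent, and geometric with parameter $\ell_x$ at $x$ (infinite if $\ell_x=0$).
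Let $S_x(i)$ be the total length of the first $i$ runs at $x$, using independent copies for runs that never happen.

Put $i_x=\lfloor(a-1)\ell_x\rfloor$.
A binomial law has a median between the floor and the ceiling of its mean \cite{KB}. Hence
\[ \Pr[S_x(i_x)<a]=\Pr[\bino(a-1,\ell_x)\ge i_x]\ge\tfrac12 . \]
If $\ell_x\le(\log n)^{-1/4}$, we also have
\[ \Pr[S_x(i_x+1)>a']=\Pr[\bino(a',\ell_x)\le i_x]\ge n^{-o(1)}. \]
Indeed, suppose $\ell_x>0$. The law $\bino(a',i_x/a')$ gives the last event probability at least $\frac12$.
Its relative entropy $\mathcal D$ from $\bino(a',\ell_x)$ is at most $2(a'\ell_x-i_x)^2/(a'\ell_x)=O(1+\ell_xz^2/\lambda)=o(\log n)$.
By data processing, the event has original probability at least $e^{-2\mathcal D}/4$.

Let $H_0$ consist of the first $\lceil|H|/2\rceil$ bins to begin their run number $i_x+1$, or of all such bins if there are fewer.
This set is determined by the conditioning.
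By independence, two things hold with probability $1-o(1)$.
First, more than $|H|/10$ bins of $H\setminus H_0$ have $S_x(i_x)<a$.
Second, if $|H_0|=\lceil|H|/2\rceil$, then some $x\in H_0$ has $S_x(i_x+1)>a'$.

On $\mathcal E$, the first statement implies that a bin outside $H_0$ begins its run number $i_x+1$ before time $m$.
Then $H_0$ has full size, and all its members have completed the corresponding runs.
The second statement now contradicts $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:heavy}]
Let $k=\lceil\lambda+(1-\eta)z\rceil$. Then $\eps=\Theta(1)$, so the second condition of (\ref{eq:tame}) holds.
If $\lambda=O(\log n)$, then $\psi_U^{k-1}\ge n^{-o(1)}$ on $\cT^c$, and Lemma \ref{lem:returns}(ii) gives the first condition.
If $|\cT^c|=o(n)$, the first condition follows from $\avg{\one_{\cT^c}}\le k|\cT^c|/m$.
Lemma \ref{lem:sticky} settles the remaining case. So we may assume (\ref{eq:tame}).

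Fix $\beta>0$ with $\beta(5+4\theta)\le\eta/2$, and fix any $\delta\le\beta^2/2$.
Apply Proposition \ref{prop:decouple} and condition on a value of $\cS$ with $\sum q_j(x)\ge(1-\delta)m$.
As $\delta$ is arbitrarily small, it suffices to show that $B_m\ge k$ with conditional probability $1-o(1)$.

Let $\bar N_j(x)$ count all visits to $x$ in block $j$, and let $\bar q_j(x)$ be its conditional mean. Put
\[ \nu(x)=\sum_j\bar q_j(x),\qquad\nu^\circ(x)=\sum_j\bar q_j(x)\one[\bar q_j(x)\le\sqrt\zeta]. \]
If $\bar q_j(x)>\sqrt\zeta$, then $q_j(x)\le\sqrt\zeta\,\bar q_j(x)$ by (a). Hence
\begin{equation}\label{eq:diffuse}
\sum_x\big(\nu(x)-\nu^\circ(x)\big)\le(\delta+\sqrt\zeta)m\le\beta^2m .
\end{equation}
The variance of $\sum_j\bar N_j(x)$ is at most $L\nu(x)$.
So if some $\nu(x)$ exceeds $\lambda+Lz$, Chebyshev's inequality finishes the proof. Assume that none does.

\emph{There are many promising bins.}
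Call $x$ \emph{promising} if
\[ \nu(x)+\theta\min\{\nu^\circ(x),\lambda\}\ge\lambda+(1-\eta/2)z . \]
We claim that at least $\beta n/L$ bins are promising.
This is clear if that many have $\nu(x)\ge\lambda+z$.
Otherwise, let $n_1$ be the number of bins with $\nu(x)\ge\lambda-4\beta z$. Then
\[ -2L\le\sum_x(\nu(x)-\lambda)\le\beta nz+n_1z-4\beta z(n-n_1), \]
so $n_1\ge2\beta n$, because $\beta\le\frac1{10}$.
By (\ref{eq:diffuse}), at most $\beta n$ bins have $\nu(x)-\nu^\circ(x)>\beta\lambda$.
The rest of the $n_1$ bins are promising, by the choice of $\beta$.

\emph{One of them reaches load $k$.}
Form $H$ by keeping each promising bin with probability $L^{-4}$.
For $x\in H$, let $N'_j(x)=\bar N_j(x)$ if block $j$ visits no other bin of $H$, and let $N'_j(x)=0$ otherwise.
Let $N''_j=\bar N_j-N'_j$ and $\nu''(x)=\sum_j\E N''_j(x)$.
Averaged over $H$ containing $x$, the value $\nu''(x)$ is at most $\nu(x)L^{-3}=O(\lambda/L^2)$.
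So we can fix $H$, and a subset $H'$ of at least $\beta n/(2L^5)$ bins with $\nu''(x)=O(\lambda/L^2)$.

For $x\in H'$, choose a set $\mathcal J$ of blocks with $\bar q_j(x)\le\sqrt\zeta$ such that $\sum_{\mathcal J}\bar q_j(x)$ lies between $\min\{\nu^\circ(x),\lambda\}-1$ and $\lambda$.
By Lemma \ref{lem:tilt}, with probability at least $n^{-1+\eta/3}$,
\begin{equation}\label{eq:lucky}
\sum_jN'_j(x)\ge\lambda+(1-\eta/2-o(1))z-\nu''(x).
\end{equation}
In each block at most one of the variables $N'_j(x)$ is nonzero, so they are negatively associated.
Independent unions, and sums over disjoint index sets, preserve negative association \cite{DR}.
Hence (\ref{eq:lucky}) fails for all $x\in H'$ with probability at most $\exp(-|H'|n^{-1+\eta/3})=o(1)$.

Finally, a sum of independent nonnegative variables $Z_j$ falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum\E Z_j^2))$.
Here $\sum_j\E N''_j(x)^2\le L\nu''(x)=O(\lambda/L)$ and $z^2=\Theta(\lambda\log n)$.
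So with probability $1-o(1)$, every $x\in H'$ has $\sum_jN''_j(x)\ge\nu''(x)-\beta z$.
Adding this to (\ref{eq:lucky}) gives a load of at least $k$.
\end{proof}

\section{Proofs of Theorems and Corollaries}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Apply Proposition \ref{prop:heavy}, noting that $\theta^*\lambda\sim\sqrt{2\lambda\log n}$ when $\lambda/\log n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:R} and \ref{thm:N}]
Assume $\eta<1$ and let $\delta=\eta/12$.
Put $C=1$ in (R) and $C=\max\{1,2C_\delta/\eta^2\}$ in (N).
Suppose that there are counterexamples with $n\to\infty$.
For these, $k\ge2$ and $\Pr[B_m^*\ge k]\ge\eta$.
By (\ref{eq:SW}), $n\lambda^k/k!\ge\eta$, and so $\rho=\Omega(1)$.
Along a subsequence, one of three cases holds.

\emph{Case 1: $k=\Omega(\log n)$.}
Then $\lambda=\Omega(\log n)$. The Chernoff bound and a union bound give $k\le(1+o(1))k^*(\lambda)$.
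If $\lambda/\log n\to\infty$, then $k\le(1+\eta)\lambda$, and the pigeonhole principle gives a contradiction.
Suppose instead that $\lambda=\Theta(\log n)$.
Since $dk^*/d\lambda=\theta^*/\log(1+\theta^*)\ge1$, we have $k^*((1+\eta)\lambda)\ge k^*(\lambda)+\eta\lambda$.
By Proposition \ref{prop:heavy}, $B_{\lceil(1+\eta)m\rceil}\ge k$ with probability $1-o(1)$, a contradiction.

\emph{Case 2: $k=o(\log n)$, and either $k\to\infty$ or the model is (N).}
Let $m'$ be the least integer with $n(m'/n)^k/k!\ge C\eta(1+\eta)^k$.
Then $m'\le\lceil(1+\eta)C^{1/k}m\rceil$ and $m'=\Theta(kM)$.
As $(1-3\delta)(1+\eta)\ge1+\eta/2$, Proposition \ref{prop:light} gives the contradiction
\[ \Pr[B_{m'}<k]\le\delta+\frac{C_\delta\,e^{o(k)}}{C\eta(1+\eta/2)^k}\le\eta . \]

\emph{Case 3: $k$ is fixed and the model is (R).}
If $m/M\to\infty$, apply Proposition \ref{prop:light} with a large constant multiple of $M$ balls.
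Otherwise $m=\Theta(M)$, and the classical Poisson limit \cite{vM} gives $\Pr[B_m^*<k]=\exp(-n\lambda^k/k!)+o(1)$.
The second part of Proposition \ref{prop:light} then gives $\Pr[B_{\lceil(1+\eta)m\rceil}<k]\le\Pr[B_m^*<k]+\delta+o(1)$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
If $m\le n^{1/3}$, then $\E B_m^*=1+o(1)$ and there is nothing to prove.
If $\lambda/\log n\to\infty$, use Theorem \ref{thm:gap}, the bound $B_m\ge\lambda$, and the exponential moment bound $\E B_m^*\le k^*(\lambda)$.

Now let $m\to\infty$ and $\lambda=O(\log n)$.
Put $m'=\lfloor m/(1+\eta)\rfloor$ and $\mu=\E B^*_{m'}\ge1$.
The Efron--Stein inequality gives $\operatorname{Var}B^*_{m'}\le\mu$.
Summing Theorem \ref{thm:R} over $k\le\lceil\mu/\sqrt\eta\rceil$ therefore gives $\E B_m\ge(1-4\sqrt\eta)\mu$.
Passing to a random subset of the balls shows that $\E B_m^*/m$ is nonincreasing in $m$.
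As $\eta$ is arbitrary, $\E B_m\ge(1-o(1))\E B_m^*$.
The same monotonicity, with Proposition \ref{prop:heavy} applied to independent throws, gives $\E B_m^*\ge(1+\Omega(1))\lambda$.
So we may subtract $\lambda$ from both expectations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wait}]
Let $k\ge2$ and $\mu=\E T_k^*$, so that $\Pr[T_k^*\le4\mu]\ge\frac34$.
Apply Theorem \ref{thm:R} with $A+4$ in place of $A$, or Theorem \ref{thm:N}.
This gives $m_0=O(\mu)$ such that $\Pr[T_k\le m_0]\ge\frac12$ from every state of stationary mass at least $n^{-A-4}$.
In (N) there are no other states. In (R) the others have total probability at most $n^{-3}$ at each time.
Hence $\Pr[T_k>jm_0]\le2^{-j}+2n^{-3}$ for all $j$.

Since $T_k\le kn=O(\mu\sqrt n)$ by (\ref{eq:SW}), the variables $T_k/\mu$ have bounded second moments.
In particular $\E T_k=O(kn^{1-1/k})$.
For the sharp bounds, sum Theorem \ref{thm:R} or \ref{thm:N} over $m\le R\mu$. Then let $n\to\infty$, $\eta\to0$ and $R\to\infty$, in this order.
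\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:AL}]
Take $m=\lfloor n/2\rfloor$ and $k=\lfloor(1-\alpha)\log n/\log\log n\rfloor$ for a fixed $\alpha\in(0,1)$.
Then $\Pr[B_m^*\ge k]\to1$ \cite{RS}.
For any fixed $\eta<1$ and large $n$ we have $\lceil(1+\eta)C^{1/k}m\rceil\le n$.
So Theorems \ref{thm:R} and \ref{thm:N} give $\Pr[B_n\ge k]\to1$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABLS} N. Alon, I. Benjamini, E. Lubetzky and S. Sodin. Non-backtracking random walks mix faster. \emph{Commun. Contemp. Math.} 9 (2007).
\bibitem{AL} N. Alon and E. Lubetzky. Poisson approximation for non-backtracking random walks. \emph{Israel J. Math.} 174 (2009). arXiv:0705.0867.
\bibitem{AGG} R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17 (1989).
\bibitem{Bencs} F. Bencs, L. A. Goldberg, M. Jenssen, M. Jerrum, G. Pete, G. Regts and Y. Yin. On the self-intersection time of non-backtracking random walks. arXiv:2608.09729 (2026).
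\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.} 43 (2015).
\bibitem{Doz} B. Dozier. The birthday paradox for non-backtracking walks on regular graphs. arXiv:2608.26321 (2026).
\bibitem{DR} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13 (1998).
\bibitem{KB} R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica} 34 (1980).
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11 (1983).
\bibitem{KMPT} J. H. Kim, R. Montenegro, Y. Peres and P. Tetali. A birthday paradox for Markov chains with an optimal bound for collision in the Pollard rho algorithm for discrete logarithm. \emph{Ann. Appl. Probab.} 20 (2010).
\bibitem{KN} M. S. Klamkin and D. J. Newman. Extensions of the birthday surprise. \emph{J. Combin. Theory} 3 (1967).
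\bibitem{vM} R. von Mises. \"Uber Aufteilungs- und Besetzungswahrscheinlichkeiten. \emph{Rev. Fac. Sci. Univ. Istanbul} 4 (1939).
\bibitem{RS} M. Raab and A. Steger. ``Balls into bins'' -- a simple and tight analysis. \emph{Proc. RANDOM} (1998).
\bibitem{SW} E. Schulte-Geers and B. Waggoner. Balls and bins -- simple concentration bounds. arXiv preprint (May 2022).
\bibitem{Tao} T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. \emph{Forum Math. Pi} 4 (2016).
\end{thebibliography}

\end{document}
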